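\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\IS}{\Sigma^\infty}
\newcommand{\Pre}{\mathrm{Pre}}

\title{Outliers, Branching Dynamics, and a Double Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finitely many total computable maps on infinite sequences, any of which may be applied at each step. Outliers are measured by randomness deficiency with respect to a computable measure. We show that for every starting state that reaches at least $M$ states, the nearest $M$ of them include one of deficiency at least $\log\log M-O(\log\log\log M)$. No independence from the halting sequence is assumed. For the uniform measure, we construct a system of two maps for which this rate is optimal. With countably many maps, an infinite reachable set can have bounded deficiency.
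\end{abstract}

\section{Introduction}

Algorithmic information theory scores how badly an infinite sequence $\alpha$ fits a computable probability measure $\mu$ by the randomness deficiency
\[
\D(\alpha|\mu)=\sup_{x\sqsubset\alpha}\big(-\log\mu[x]-\K(x|\langle\mu\rangle)\big),
\]
where $\K$ is prefix complexity. A sequence with a high score is an outlier. Epstein \cite{Eps21} proved that a large sample either contains an outlier or has high mutual information with the halting sequence $\mathcal H$. Bienvenu and Porter \cite{BP16} have related results on sets of incompressible strings. Epstein then treated ergodic systems \cite{Eps22a}, general discrete time systems \cite{Eps22b}, and flows \cite{Eps23}. By \cite{Eps22b}, for almost every start of a computable aperiodic system, the first $M$ states include one of deficiency $\log M-O(\log\log M)$.

These dynamical results leave out some starting states. The method of \cite{Eps22b} shows that the exceptions have infinite information with $\mathcal H$, and Levin's Independence Postulate \cite{Lev84,Lev13} says that such states do not occur in nature. The method uses only that the visited states are computable from the start. So it applies equally to a system with several transition functions, among which a controller or an environment chooses at each step. We ask what happens in such systems at the exceptional starts. How much of the outlier theorem comes from the postulate, and how much from the dynamics alone?

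A \emph{branching system} is a finite list $\delta_1,\dots,\delta_b$ of total computable maps on the space $\IS$ of infinite binary sequences. The maps need not commute, be invertible, preserve $\mu$, or be aperiodic. Let $R(\alpha)$ be the set of states reachable from $\alpha$, and let $R_r(\alpha)$ be those reachable in at most $r$ steps.

\medskip
\noindent\textbf{Theorem.} \textit{For a branching system and a computable probability measure $\mu$, there is a constant $c$ such that the following holds for every $\alpha\in\IS$ and every $k$, with $n=k+\K(k)+c$. If $|R(\alpha)|\ge 2^{n^22^n}$, then some state $\beta$ within $2^n$ steps of $\alpha$ has $\D(\beta|\mu)>k$.}
\medskip

Thus outliers appear from every start, but $M$ states are only shown to yield deficiency about $\log\log M$. Our second result is that this exponential loss is real.

\medskip
\noindent\textbf{Theorem.} \textit{There are a branching system of two maps and a state $\alpha$ such that, for all $r\ge2$, the set $R_r(\alpha)$ has at least $2^{r/2-1}$ elements, each of deficiency at most $\log r+2\log\log r+O(1)$ with respect to the uniform measure.}
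\medskip

These are Theorems \ref{thm:main} and \ref{thm:sharp}. The same example shows that the doubly exponential threshold in the first theorem is needed. The threshold drops to $2^n$ if each map is injective or preserves $\mu$. For countably many uniformly computable maps there need be no threshold at all (Corollary \ref{cor:countable}).

The closest earlier result without exceptional starts that we know concerns a single ergodic measure-preserving map. There, every Martin-L\"of random point visits each effectively open set with the expected frequency \cite{BDHMS12}, and a nonrandom point is itself an outlier. Our systems have no such recurrence.

The first theorem is proved in two stages. Section \ref{sec:reach} enumerates a small open set that meets every large reachable set. It bounds separately the number of mutually reachable states and the number of irreversible steps on a path. Section \ref{sec:short} enlarges this set so that it is reached quickly. Section \ref{sec:main} combines the two stages. The example is built in Section \ref{sec:sharp}, and Section \ref{sec:ip} returns to the postulate.

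\section{Conventions}

Logarithms are in base 2. We write $x\sqsubset\alpha$ if the string $x$ is a prefix of $\alpha$, $[x]$ for the cylinder of all such $\alpha$, and $\alpha{\upharpoonright}t$ for the first $t$ bits of $\alpha$. The uniform measure is $\lambda$. An effectively open set is the union of a computably enumerable family of cylinders, and its complement is effectively closed. Clopen sets are presented as finite unions of cylinders. By compactness, the preimage of a clopen set under a total computable map is a clopen set that can be computed. For background, see \cite{DH10,Gac21}.

Fix a computable probability measure $\mu$, with program $\langle\mu\rangle$, and a branching system $\delta_1,\dots,\delta_b$. Constants may depend on these and on the universal machine. They do not depend on states unless we say so.

For a word $w$ over $\{1,\dots,b\}$, the map $\delta_w$ applies the listed maps from left to right. The empty word gives the identity. A state $\alpha$ \emph{reaches} each $\delta_w\alpha$, and it reaches a set if it reaches a member of that set. The \emph{class} of $\beta$ consists of the states that both reach $\beta$ and are reached by $\beta$. A \emph{step} $(\beta,a)$ leads from $\beta$ to $\delta_a\beta$. It is \emph{irreversible} if $\delta_a\beta$ does not reach $\beta$. For clopen $B$, the set
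\[
\Pre_\ell(B)=\{\alpha: R_\ell(\alpha)\cap B\ne\emptyset\}
\]
is clopen and computable from $B$ and $\ell$.

The function $\D(\cdot|\mu)$ is lower semicomputable, with $-\log0=\infty$. Kraft's inequality gives
\begin{equation}\label{eq:test}
\int 2^{\D(\alpha|\mu)}\,d\mu(\alpha)\le1 .
\end{equation}
We also use the following standard converse.

\begin{lemma}\label{lem:test}
Let $V_n$ be uniformly effectively open, with $\mu(V_n)=O(2^{-n})$. There is $c$ such that $\D(\beta|\mu)>k$ whenever $\beta\in V_n$ and $n\ge k+\K(k)+c$. Every member of an effectively closed $\mu$-null set has infinite deficiency.
\end{lemma}

\begin{proof}
Enumerate each $V_n$ as a union of disjoint cylinders. For each pair $(k,n)$ with $n\ge k+\K(k)$ and each cylinder $[x]$ listed for $V_n$, add weight $2^k\mu[x]$ to $x$. The weights are lower semicomputable, and their sum is $O(\sum_k2^{-\K(k)})=O(1)$. By the coding theorem, $\D(\cdot|\mu)\ge k-O(1)$ on $V_n$ for these pairs. Shifting $k$ by a constant changes $k+\K(k)$ by $O(1)$, which gives the first claim. For the second, one can find by search a clopen superset of measure below $2^{-n}$, for each $n$.
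\end{proof}

\section{Reachable Sets}\label{sec:reach}

Fix $n\ge1$ and put $N=2^n$. All constructions in this section are uniform in $n$. We work with $\nu=(\mu+\lambda)/2$, which is positive on nonempty clopen sets and satisfies $\mu\le2\nu$.

A tiny set may be reached from a set of large measure. The first lemma removes this possibility at a small cost.

\begin{lemma}\label{lem:basin}
There is an effectively open set $W$ with $\nu(W)\le1/N$ and the following property. Let $Q$ be the set of states that do not reach $W$. From a nonempty clopen set $B$ and a number $\ell$, one can compute a clopen set $B^{(\ell)}$ with
\[
Q\cap\Pre_\ell(B)\subseteq B^{(\ell)},\qquad \nu(B^{(\ell)})\le2N\nu(B).
\]
\end{lemma}

\begin{proof}
List all such pairs as $(B_i,\ell_i)$, $i\ge1$. Start with $A_0=\emptyset$. At stage $i$, let $E_i=\Pre_{\ell_i}(B_i)\setminus A_{i-1}$. Since $\nu(B_i)>0$, at least one of the inequalities below holds. Act on the first that is verified.
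\begin{itemize}
\item If $\nu(E_i)>N\nu(B_i)$, put $B_i$ into $W$, and set $A_i=A_{i-1}\cup E_i$ and $B_i^{(\ell_i)}=\emptyset$.
\item If $\nu(E_i)<2N\nu(B_i)$, set $A_i=A_{i-1}$ and $B_i^{(\ell_i)}=E_i$.
\end{itemize}
The sets $E_i$ arising in the first case are disjoint, so $\nu(W)\le1/N$. Every state in $A_i$ reaches $W$. In both cases $\Pre_{\ell_i}(B_i)\subseteq A_i\cup B_i^{(\ell_i)}$, which gives the inclusion.
\end{proof}

We keep $W$ and $Q$ for the rest of the section. The set $Q$ is effectively closed, and every $\delta_a$ maps it into itself.

\begin{lemma}\label{lem:class}
If $\beta\in Q$ and the class of $\beta$ has more than $2N$ states, then $\D(\beta|\mu)=\infty$.
\end{lemma}

\begin{proof}
Choose words $u_i,w_i$, for $0\le i\le2N$, such that the states $\delta_{u_i}\beta$ are distinct and $\delta_{w_i}(\delta_{u_i}\beta)=\beta$. Take $u_0$ and $w_0$ empty. By continuity, there is a cylinder $C$ containing $\beta$ whose images $\delta_{u_i}(C)$ are disjoint. The set
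\[
F=\{\gamma\in C\cap Q:\ \delta_{w_i}(\delta_{u_i}\gamma)=\gamma\text{ for all }i\}
\]
is effectively closed and contains $\beta$. The sets $F_i=\delta_{u_i}(F)$ are disjoint compact subsets of $Q$, and $F_0=F$. Let $\sigma=\sum_j\nu(F_j)$ and $\ell=\max_j|w_j|+\max_i|u_i|$.

Fix $i$. Every state of every $F_j$ reaches $F_i$ by the word $w_ju_i$. So for any clopen $B\supseteq F_i$ we have $\bigcup_jF_j\subseteq B^{(\ell)}$, and hence $\sigma\le2N\nu(B)$. Taking the infimum over $B$ gives $\sigma\le2N\nu(F_i)$. Summing over $i$ gives $(2N+1)\sigma\le2N\sigma$. Thus $\sigma=0$, and Lemma \ref{lem:test} applies to $F$.
\end{proof}

It remains to bound the number of classes along a path. The next lemma is where the finiteness of the list of maps is essential: a state can be the source of at most $b$ irreversible steps.

\begin{lemma}\label{lem:height}
There is an effectively open set $H$ with $\nu(H)\le2^{-n}$ and the following property. Suppose that $\alpha\in Q$, that every class in $R(\alpha)$ has at most $2N$ states, and that some path from $\alpha$ has at least $4bnN$ irreversible steps. Then $\alpha\in H$.
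\end{lemma}

\begin{proof}
Put $s=4bN$ and $\ell=2Ns$. Call a clopen set $B$ \emph{$a$-transient} if
\[
B\cap\delta_a^{-1}(\Pre_\ell(B))=\emptyset .
\]
This property is decidable and passes to clopen subsets. If the step $(\beta,a)$ is irreversible, then by continuity every small enough cylinder around $\beta$ is $a$-transient.

We define effectively open sets $H_j$, starting with $H_0=\IS$. Given $H_j$ and a letter $a$, enumerate the $a$-transient cylinders contained in $H_j$. Remove from each one the earlier ones, and drop empty sets. This gives an enumerated family $\mathcal B_a$ of disjoint $a$-transient subsets of $H_j$. It covers every $\beta\in H_j$ for which $(\beta,a)$ is irreversible. Let
\[
g(\gamma)=\#\{(a,B): B\in\mathcal B_a,\ \gamma\in B^{(\ell)}\},\qquad H_{j+1}=\{\gamma:g(\gamma)\ge s\}.
\]
Then $H_{j+1}$ is effectively open. Lemma \ref{lem:basin} gives $\int g\,d\nu\le2Nb\,\nu(H_j)$, so $\nu(H_{j+1})\le\nu(H_j)/2$. Set $H=H_n$.

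Let $\alpha$ be as in the statement. We prove by induction on $j$ that if $\gamma\in R(\alpha)$ starts a path with at least $js$ irreversible steps, then $\gamma\in H_j$. The case $j=0$ is trivial, and the case $j=n$ gives the lemma.

Suppose $\gamma$ starts a path with at least $(j+1)s$ irreversible steps. Let the first $s$ of them be $(\beta_1,a_1),\dots,(\beta_s,a_s)$. By induction each $\beta_i$ lies in $H_j$, and so in some $B_i\in\mathcal B_{a_i}$.

The states $\gamma$ and $\beta_1$ share a class, as do $\delta_{a_i}\beta_i$ and $\beta_{i+1}$. Any two states in such a class are joined by a path of fewer than $2N$ steps. It follows that $\gamma$ reaches each $\beta_i$ within $\ell$ steps. Since $\gamma\in Q$, we get $\gamma\in B_i^{(\ell)}$. It also follows that, for $i<i'$, the state $\delta_{a_i}\beta_i$ reaches $\beta_{i'}$ within $\ell$ steps. As $B_i$ is $a_i$-transient, $\beta_{i'}\notin B_i$. So $B_1,\dots,B_s$ are distinct, and $g(\gamma)\ge s$.
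\end{proof}

\begin{proposition}\label{prop:size}
There are uniformly effectively open sets $V_n$ with $\mu(V_n)\le5\cdot2^{-n}$ such that, if $\alpha$ does not reach $V_n$, then every state in $R(\alpha)$ has finite deficiency, every class in $R(\alpha)$ has at most $2^{n+1}$ states, and
\[
\log|R(\alpha)|=O(n^22^n).
\]
\end{proposition}

\begin{proof}
Let $V_n=W\cup H\cup\{\beta:\D(\beta|\mu)>n\}$. The measure bound follows from $\mu\le2\nu$ and \eqref{eq:test}. Suppose $\alpha$ does not reach $V_n$. Then $R(\alpha)\subseteq Q$, and its states have deficiency at most $n$. By Lemma \ref{lem:class}, its classes have at most $2N$ states. By Lemma \ref{lem:height}, every path from $\alpha$ has fewer than $4bnN$ irreversible steps.

At most $2bN$ steps leave a given class. So paths with exactly $i$ irreversible steps end in at most $(2bN)^i$ classes. Hence
\[
|R(\alpha)|\le2N\sum_{i<4bnN}(2bN)^i\le(2bN)^{4bnN+1}.\qedhere
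\]
\end{proof}

\section{Short Paths}\label{sec:short}

We now show that a small set can be enlarged slightly so that any state that reaches it does so quickly. We choose the lightest of $N$ residue classes of layers, a familiar device from proofs of Rokhlin's lemma. See \cite{AB06} for a form of that lemma without an invariant measure.

\begin{lemma}\label{lem:short}
From an effectively open set $V$ and a number $N\ge1$, one can uniformly enumerate an open set $V'$ with $\mu(V')\le\mu(V)+3/N$ such that every state that reaches $V$ reaches $V'$ within $N$ steps.
\end{lemma}

\begin{proof}
Write $V$ as the union of a computable sequence of clopen sets $C_1\subseteq C_2\subseteq\cdots$. Let $d_i(\gamma)$ be the least number of steps from $\gamma$ to $C_i$, or $\infty$ if there is no path. For fixed $i$, the layers $\{d_i=r\}$ with $r$ finite are disjoint, clopen and computable. So a search finds $r_i\ge i$ with $\mu\{d_i=r_i\}<2^{-i}/N$. Put
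\[
A_i=\{d_i\le r_i\},\qquad A_i'=A_i\setminus\bigcup_{j<i}A_j .
\]
Another search finds a residue $\rho_i$ for which $L_i=A_i'\cap\{d_i\equiv\rho_i \bmod N\}$ has measure less than $(\mu(A_i')+2^{-i})/N$. Let
\[
V'=V\cup\bigcup_i\{d_i=r_i\}\cup\bigcup_iL_i .
\]
The sets $A_i'$ are disjoint, so $\mu(V')\le\mu(V)+3/N$.

Suppose $\gamma$ reaches $V$. Then $\gamma\in A_i$ for all large $i$. Take the least $i$ with $\gamma\in A_i$. If $d_i(\gamma)<N$, we are done. Otherwise, among the first $N$ states of a shortest path from $\gamma$ to $C_i$, there is a state $\beta\in A_i$ with $d_i(\beta)\equiv\rho_i \bmod N$. If $\beta\in A_i'$, then $\beta\in V'$. If not, then $d_j(\beta)\le r_j<d_j(\gamma)$ for some $j<i$. A step lowers $d_j$ by at most one, so the path from $\gamma$ to $\beta$ meets $\{d_j=r_j\}\subseteq V'$.
\end{proof}

\section{Outliers in Branching Dynamics}\label{sec:main}

\begin{theorem}[Outliers from Every Start]\label{thm:main}
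For total computable maps $\delta_1,\dots,\delta_b$ on $\IS$ and a computable probability measure $\mu$, there is a constant $c$ such that the following holds for every $\alpha\in\IS$ and every $k$, with $n=k+\K(k)+c$. If $|R(\alpha)|\ge2^{n^22^n}$, then some $\beta\in R_{2^n}(\alpha)$ has $\D(\beta|\mu)>k$.

If each $\delta_a$ is injective or preserves $\mu$, then $|R(\alpha)|\ge2^n$ suffices.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:short}, with $N=2^m$, to the set $V_m$ of Proposition \ref{prop:size}. This gives uniformly effectively open sets $V_m'$ with $\mu(V_m')\le8\cdot2^{-m}$. By Lemma \ref{lem:test}, there is $c_0\ge1$ such that, for $m=k+\K(k)+c_0$, all members of $V_m'$ have deficiency above $k$. For $c\ge c_0$, it is therefore enough to show that $\alpha$ reaches $V_m$.

Suppose it does not. Then $\log|R(\alpha)|=O(m^22^m)$. This is less than $n^22^n$ once $c-c_0$ is a large enough constant, which proves the first claim.

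For the second claim, suppose again that $\alpha$ does not reach $V_m$. Then $R(\alpha)$ is finite and its states have finite deficiency. We show that each $\beta\in R(\alpha)$ is periodic under each $\delta_a$. If $\delta_a$ is injective, it permutes $R(\alpha)$, and this is clear.

Let $\delta_a$ preserve $\mu$, and suppose $\beta$ is not periodic. For some $i,p\ge1$, the state $\delta_a^i\beta$ lies in the effectively closed set $F=\{\gamma:\delta_a^p\gamma=\gamma\}$, while $\beta\notin F$. We have $F\subseteq\delta_a^{-i}(F)$, and these two sets have equal measure. Take a cylinder $C$ around $\beta$ that misses $F$. Then $C\cap\delta_a^{-i}(F)$ is an effectively closed null set containing $\beta$. This contradicts Lemma \ref{lem:test}.

So no step in $R(\alpha)$ is irreversible, and $R(\alpha)$ is a single class. Its size is at most $2^{m+1}$, which is less than $2^n$ when $c\ge c_0+2$.
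\end{proof}

A \emph{breadth-first order} lists the distinct states of $R(\alpha)$ by their distance from $\alpha$, with ties broken arbitrarily.

\begin{corollary}\label{cor:loglog}
For all large $M$ and every $\alpha$ with $|R(\alpha)|\ge M$, the first $M$ states in any breadth-first order include a state $\beta$ with
\[
\D(\beta|\mu)>\log\log M-4\log\log\log M-O(1).
\]
\end{corollary}

\begin{proof}
Put $x=\log\log M$ and $k=\lfloor x-4\log x-c'\rfloor$. Since $\K(k)\le2\log x+O(1)$, a large constant $c'$ gives $n=k+\K(k)+c\le x-2\log x$. Hence $n^22^n\le\log M$, and Theorem \ref{thm:main} applies. For large $M$ we also have $|R_{2^n}(\alpha)|\le(b+1)^{2^n}\le M$. So the first $M$ states include all of $R_{2^n}(\alpha)$.
\end{proof}

Random choices also find the outliers.

\begin{corollary}[Random Switching]\label{cor:random}
Start at any $\alpha\in\IS$, and choose the map at each step independently and uniformly. Almost surely, either the trajectory visits only finitely many states, or for every $k$ the times at which its deficiency exceeds $k$ have positive lower density.
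\end{corollary}

\begin{proof}
Fix $k$, and let $L=2^n$ with $n$ as in Theorem \ref{thm:main}. Cut the trajectory into blocks of $L+1$ consecutive states. Call a block successful if its first state has a finite reachable set, or if it contains a state of deficiency above $k$. Given the history up to its first state, a block is successful with probability at least $b^{-L}$. By the strong law for bounded martingale differences, successful blocks almost surely have lower density at least $b^{-L}$. If the trajectory visits infinitely many states, then no state on it has a finite reachable set.
\end{proof}

\section{Dynamics with Small Outliers}\label{sec:sharp}

In this section the measure is $\lambda$. We build binary trees of depth $j$ whose states all have deficiency at most about $\log j$. A node is a pair $(v,y)$. One child is $v$. The other is a copy of $v$ whose tail has been replaced, from a position selected by $y$. Both moves discard the selector.

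The next lemma provides the second move. Its strategy, which abandons a region once an enumerated set has nearly covered it, is in the spirit of Ku\v cera and Slaman \cite{KS01}. We call $v$ a \emph{density point} of $A$ if the relative measure of $A$ in $[v{\upharpoonright}t]$ tends to 1.

\begin{lemma}\label{lem:perturb}
Let $X\subseteq\IS\times\IS$ be effectively open, with sections $X^v=\{y:(v,y)\in X\}$, and let $\eta\le1/2$ be a power of $1/2$. Uniformly in $X$ and $\eta$, there is a total computable map $\varphi:\IS\times\IS\to\IS$ with two properties.
\begin{enumerate}
\item[(a)] Preimages of null sets under $\varphi$ are null.
\item[(b)] If $\lambda(X^v)\le1-\eta$ and $v$ is a density point of a measurable set $A$, then
\[
\lambda\{y\notin X^v:\varphi(v,y)\in A\}>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With oracle $v$, compute increasing clopen sets $X^v_t$ whose union is $X^v$. We run workers $q=1,2,\dots$, which request strings from the Kraft--Chaitin algorithm \cite{DH10}. That algorithm grants strings of the requested lengths and keeps the granted set prefix-free. A request is refused only if it would raise the total granted measure above 1.

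At stage $t$, each worker $q\le t$ acts in turn. If it holds a string $p$ with $\lambda(X^v_t\cap[p])>(1-\eta/2)\lambda[p]$, it abandons $p$. If it then holds no string, it requests one of measure $\eta2^{-q-2}$. Let $t(p)$ be the stage at which $p$ is granted. Define
\[
\varphi(v,y)=\begin{cases}(v{\upharpoonright}t(p))\,z&\text{if $y=pz$ for a granted string $p$,}\\ v&\text{if no granted string is a prefix of $y$.}\end{cases}
\]
Abandoned strings still count as granted.

To compute $t$ bits of $\varphi(v,y)$, run $t$ stages. If a prefix of $y$ has been granted, the first line applies. If not, the first $t$ output bits are $v{\upharpoonright}t$, whatever happens later. So $\varphi$ is total and computable.

For fixed $v$, the distribution of $\varphi(v,\cdot)$ is a mixture of a point mass at $v$ and uniform distributions on cylinders. Thus if $Z$ is null and $v\notin Z$, then $\varphi(v,y)\notin Z$ for almost every $y$. Fubini's theorem gives (a).

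For (b), the abandoned cylinders are disjoint, so their total measure is at most
\[
\frac{\lambda(X^v)}{1-\eta/2}\le\frac{1-\eta}{1-\eta/2}\le1-\eta/2 .
\]
The strings held or requested at any moment have total measure at most $\eta/4$. So no request is refused. Worker $q$ uses disjoint cylinders of a fixed measure, and hence abandons only finitely many. It ends with a permanent string $p_q$. This string has $t(p_q)\ge q$, and at least an $\eta/2$ fraction of $[p_q]$ lies outside $X^v$.

For large $q$, the relative measure of $A$ in $[v{\upharpoonright}t(p_q)]$ exceeds $1-\eta/4$. Then at least an $\eta/4$ fraction of the $y\in[p_q]$ satisfy both $y\notin X^v$ and $\varphi(v,y)\in A$.
\end{proof}

\begin{theorem}[Small Outliers]\label{thm:sharp}
There are total computable maps $\delta_1,\delta_2$ on $\IS$ with the following properties.
\begin{enumerate}
\item[(a)] There is a state $\alpha$ such that, for all $r\ge2$, we have $|R_r(\alpha)|\ge2^{r/2-1}$ and every $\beta\in R_r(\alpha)$ has $\D(\beta|\lambda)\le\log r+2\log\log r+O(1)$.
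\item[(b)] For every $j\ge2$, some state has exactly $2^{j+1}-1$ reachable states, all of deficiency at most $\log j+2\log\log j+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The states.} We use the Elias code \cite{Eli75}. For $j\ge0$, let $l$ be the number of binary digits of $j+1$, and let $e=\lfloor\log l\rfloor$. The string $\kappa_j$ is $1^e0$ followed by the binary expansions of $l$ and $j+1$, each without its leading 1. Every sequence other than $1^\infty$ begins with exactly one $\kappa_j$. The lengths $|\kappa_j|$ are nondecreasing, $|\kappa_0|=1$, and
\[
|\kappa_j|\le\log j+2\log\log j+O(1)\qquad(j\ge2).
\]
The \emph{tree states} and \emph{spine states} of level $j$ are
\[
T(j,v)=\kappa_j0v,\qquad S(j,Y)=\kappa_j1Y .
\]
Using a computable partition of the bit positions, regard $Y\in\IS$ as a list $(y_0,y_1,\dots)$ of infinite sequences. Write $\langle v,y\rangle$ for the interleaving of two sequences. Put $v_0(Y)=y_0$ and $v_{j+1}(Y)=\langle v_j(Y),y_{j+1}\rangle$. Then $v_j(Y)$ encodes $(y_0,\dots,y_j)$, and it is uniformly distributed when $Y$ is.

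Call a state of level $j$ \emph{bad} if its deficiency exceeds $|\kappa_j|+3$. By \eqref{eq:test},
\[
\sum_j\big(\lambda\{v:T(j,v)\text{ is bad}\}+\lambda\{Y:S(j,Y)\text{ is bad}\}\big)\le1/4 .
\]
Let $U$ be the set of $Y$ such that, for some $j$, either $S(j,Y)$ or $T(j,v_j(Y))$ is bad. It is effectively open, and $\lambda(U)\le1/4$.

We will avoid $U$ by fixing one coordinate at a time, keeping its conditional probability below rising thresholds, as in \cite{BDHMS12}. Let $f_j(v)$ be the probability that $Y\in U$ when $v_j(Y)=v$ is fixed and the remaining coordinates are uniform. These functions are uniformly lower semicomputable, and $f_j(v)=\int f_{j+1}(\langle v,y\rangle)\,d\lambda(y)$ for every $v$. Put
\[
\theta_j=1-2^{-j-1},\qquad P_j=\{v:f_j(v)\le\theta_j\},\qquad X_j=\{(v,y):\langle v,y\rangle\notin P_{j+1}\}.
\]
If $v\in P_j$, then $T(j,v)$ is not bad, since otherwise $f_j(v)=1$. Markov's inequality gives $\lambda(P_0)\ge1/2$, and also
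\begin{equation}\label{eq:section}
\lambda(X_j^v)\le\theta_j/\theta_{j+1}\le1-2^{-j-2}\qquad\text{for }v\in P_j .
\end{equation}

\emph{The maps.} Let $\varphi_j$ be given by Lemma \ref{lem:perturb} for $X_j$ and $\eta=2^{-j-2}$. Both maps fix $1^\infty$ and all tree states of level 0. On the other states they act as follows.
\[
\begin{array}{c|c|c}
\text{state}&\delta_1&\delta_2\\ \hline
S(j,Y)&S(j+1,Y)&T(j,v_j(Y))\\
T(j+1,\langle v,y\rangle)&T(j,v)&T(j,\varphi_j(v,y))
\end{array}
\]
The level changes by at most one. So if the input begins with $1^{e+1}$, the output begins with $1^e$. A machine can therefore print ones while it waits for the first zero of its input, and both maps are total computable.

\emph{Full trees.} Define Borel sets $G_j\subseteq P_j$, starting with $G_0=P_0$. Let $G_{j+1}$ consist of the sequences $\langle v,y\rangle\in P_{j+1}$ such that, with $v'=\varphi_j(v,y)$,
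\[
v\in G_j,\qquad v'\in G_j,\qquad R(T(j,v))\cap R(T(j,v'))=\emptyset .
\]
By induction, if $v\in G_j$, then $R(T(j,v))$ is a full binary tree of depth $j$. It has $2^{j+1}-1$ states, of which $2^j$ are at level 0 and none is bad.

We claim that
\begin{equation}\label{eq:extend}
\text{if $v\in G_j$ is a density point of $G_j$, then }\lambda\{y:\langle v,y\rangle\in G_{j+1}\}>0 .
\end{equation}
Both moves from one tree level to the next pull null sets back to null sets, the second by Lemma \ref{lem:perturb}(a). So do their compositions. Hence, for any one state, the set of $v'$ such that $T(j,v')$ reaches it is null. Since $R(T(j,v))$ is finite, the set
\[
A=\{v'\in G_j:R(T(j,v))\cap R(T(j,v'))=\emptyset\}
\]
differs from $G_j$ by a null set. So $v$ is a density point of $A$. Now \eqref{eq:section} and Lemma \ref{lem:perturb}(b) give \eqref{eq:extend}.

\emph{The starting state.} Let $Z$ be the set of $Y$ such that, for some $j$, the sequence $v_j(Y)$ belongs to $G_j$ but is not a density point of $G_j$. By the Lebesgue density theorem, $Z$ is null. Call $v$ \emph{typical at level $j$} if $Z$ has probability zero when $v_j(Y)=v$ is fixed and the remaining coordinates are uniform. By Fubini's theorem, almost every $v$ is typical at level 0. Likewise, if $v$ is typical at level $j$, then $\langle v,y\rangle$ is typical at level $j+1$ for almost every $y$. A member of $G_j$ that is typical at level $j$ is a density point of $G_j$.

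Choose a typical $y_0\in G_0$. By \eqref{eq:extend}, we can then choose $y_1,y_2,\dots$ in turn so that each $v_j(Y)$ is typical and lies in $G_j$. The resulting $Y$ is outside $U$. Indeed, $U$ is open, so $Y\in U$ would give $f_j(v_j(Y))=1$ for large $j$, contrary to $v_j(Y)\in P_j$.

The states $T(j,v_j(Y))$ prove (b). For (a), let $\alpha=S(0,Y)$. It reaches exactly the spine states $S(j,Y)$ and the trees below the states $T(j,v_j(Y))$. None of these is bad. States in $R_r(\alpha)$ have level at most $r$, so their deficiency is at most $|\kappa_r|+3$. Finally, the $2^j$ leaves of the $j$th tree are reached in $2j+1$ steps. Thus $|R_r(\alpha)|\ge2^{\lfloor(r-1)/2\rfloor}\ge2^{r/2-1}$.
\end{proof}

\begin{corollary}[Optimality]\label{cor:optimal}
For the system and the state $\alpha$ of Theorem \ref{thm:sharp}, the largest deficiency among the first $M$ states in any breadth-first order is
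\[
\log\log M\pm O(\log\log\log M).
\]
In this system, the largest size of a set $R(\gamma)$ containing no state of deficiency above $k$ is
\[
2^{2^{k\pm O(\log k)}}.
\]
\end{corollary}

\begin{proof}
The first $M$ states lie in $R_r(\alpha)$ for $r=\lceil2\log M\rceil+2$. So the first claim follows from Theorem \ref{thm:sharp}(a) and Corollary \ref{cor:loglog}. In the second claim, the upper bound is Theorem \ref{thm:main}. The lower bound is Theorem \ref{thm:sharp}(b) with $j=\lfloor2^k/(Ck^2)\rfloor$ for a large constant $C$.
\end{proof}

The same example shows that Theorem \ref{thm:main} needs the list of maps to be finite.

\begin{corollary}[Countably Many Maps]\label{cor:countable}
There is a uniformly computable sequence of total maps on $\IS$ under which some state has an infinite reachable set, all of whose members $\beta$ satisfy $\D(\beta|\lambda)\le4$.
\end{corollary}

\begin{proof}
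Use the system of Theorem \ref{thm:sharp}. For each word $w$, let $\psi_w(\beta)=\delta_w\beta$ if $\beta\in[\kappa_01]$ and $\delta_w\beta\in[\kappa_00]$. Otherwise let $\psi_w(\beta)=\beta$. The condition is clopen and computable from $w$, so these maps are total and uniformly computable. Under them, $\alpha$ reaches exactly itself and the leaves of its trees. These are infinitely many states of level 0, and none is bad. Their deficiency is at most $|\kappa_0|+3=4$.
\end{proof}

\section{Independence Postulate}\label{sec:ip}

Let $\I$ be Levin's mutual information for infinite sequences \cite{Lev74}. The Independence Postulate \cite{Lev84,Lev13} concerns a mathematically defined sequence and a physically located one. It bounds their mutual information by the length of the definition, plus the length of the physical address, plus a constant. In particular, a physical starting state has $\I(\alpha:\mathcal H)<\infty$.

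We recall two facts, given as Theorems 2 and 3 of \cite{Eps22b}. First, for $Z\subset\IS$ with $|Z|=2^s$ and $h=\I(Z:\mathcal H)$,
\[
s<\max_{\beta\in Z}\D(\beta|\mu)+h+O(\log(s+|h|+2)).
\]
Second, $\I(f(\alpha):\mathcal H)\le\I(\alpha:\mathcal H)+\K(f)+O(1)$ for computable $f$.

Suppose $|R_r(\alpha)|\ge2^s$, so that $s=O(r)$. Inequality of sequences is semidecidable, so $2^s$ distinct members of $R_r(\alpha)$ can be computed from $\alpha$, $r$ and $s$. Hence, if $\I(\alpha:\mathcal H)<\infty$,
\begin{equation}\label{eq:ip}
\max_{\beta\in R_r(\alpha)}\D(\beta|\mu)\ge\log|R_r(\alpha)|-O(\log r),
\end{equation}
with a constant that depends on $\alpha$. For an arbitrary $\alpha$ with an infinite reachable set, Theorem \ref{thm:main} gives instead
\begin{equation}\label{eq:noip}
\max_{\beta\in R_r(\alpha)}\D(\beta|\mu)\ge\log r-2\log\log r-O(1),
\end{equation}
with a constant that does not depend on $\alpha$.

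The state $\alpha$ of Theorem \ref{thm:sharp} meets \eqref{eq:noip} to within $O(\log\log r)$, although $|R_r(\alpha)|$ grows exponentially. It violates \eqref{eq:ip}, so it has infinite information with $\mathcal H$.

This answers the question of the introduction. For finitely many total computable maps, the dynamics alone force unbounded outliers in every infinite reachable set. The postulate controls their size: when the reachable set grows exponentially, it raises the guaranteed deficiency at distance $r$ from order $\log r$ to order $r$. For countably many maps, the dynamics alone do not force unbounded outliers.

\section{Discussion}

Theorem \ref{thm:main} finds an outlier on some branch, and Corollary \ref{cor:random} finds outliers on almost every branch that visits infinitely many states. We do not know what happens on one prescribed branch. Suppose a computable sequence selects among finitely many total computable maps. Must every resulting trajectory of distinct states have unbounded deficiency? Our argument does not settle this, because the outlier it finds may lie off the trajectory.

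A second question concerns rates between the two found here. The number of reachable states that forces deficiency $k$ is at most $2^{k+O(\log k)}$ for injective or measure-preserving maps, and it can be $2^{2^{k-O(\log k)}}$ for general ones. It would be interesting to determine this threshold under algebraic relations among the maps, beginning with commutativity.

\end{document}
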